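# Lyapunov–Krasovskii functionals and sharp perturbation conditions for homogeneous time delay systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider homogeneous systems of degree $\mu>1$ with a constant delay and an asymptotically stable delay free counterpart. They are perturbed by sufficiently smooth terms of order $\sigma\in(1,\mu]$ with bounded continuous time-varying coefficients. We give a growth condition on finitely many delayed iterated integrals of these coefficients. It is necessary and sufficient for the local polynomial decay estimate to hold for all such systems, uniformly in the initial time, with overshoot and rate constants that depend on the unperturbed system only. Sufficiency is proved with a Lyapunov–Krasovskii functional that averages the perturbation on many time scales. We also find the exact order $\sigma$ at which stability can be lost for periodic coefficients, and for classes of coefficients whose integrals grow like a power of the interval length.

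## I. Introduction

Near the origin, a homogeneous system of degree greater than one moves slowly. For this reason its local asymptotic stability survives any constant delay [1], and oscillating perturbations average out even when they are not fast [2], [3]. We ask exactly which oscillations are harmless for the system

$$\dot x(t)=f(x(t),x(t-h))+\sum_{i=1}^m b_i(t)Q_i(x(t),x(t-h)).\tag{1}$$

Here $x(t)\in\mathbb R^n$, $h>0$, the function $f$ is homogeneous of degree $\mu>1$, and the scalar coefficients $b_i$ are bounded and continuous. A perturbation $B(t)Q$ takes this form when the $b_i$ are the entries of $B$. Our starting point is the following result.

**Theorem 1** ([1], [4], [5]). *Let $f$ and $Q_i$ be continuously differentiable, with $Q_i(z)=O(\|z\|^\sigma)$ and $DQ_i(z)=O(\|z\|^{\sigma-1})$, and let $\dot x=f(x,x)$ be asymptotically stable. Suppose that either*

*(a) the integrals $\int_0^t b_i(u)du$ are bounded and $\sigma>(\mu+1)/2$, or*

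*(b) $T^{-1}\int_s^{s+T}b_i(u)du\to0$ as $T\to\infty$, uniformly in $s\ge0$, and $\sigma\ge\mu$.*

*Then there are $\Delta,\hat c_1,\hat c_2>0$ such that the solutions starting at $t_0=0$ from initial functions with $\|\varphi\|_h<\Delta$ satisfy*

$$\|x(t)\|\le \hat c_1\|\varphi\|_h\left[1+\hat c_2\|\varphi\|_h^{\mu-1}(t-t_0)\right]^{-\frac1{\mu-1}},\qquad t\ge t_0.\tag{2}$$

Stability was proved in [1], [4] by the Razumikhin method, using the corrected Lyapunov function of Aleksandrov [2]. Portilla, Alexandrova and Mondié [5] built a Lyapunov–Krasovskii functional for both cases and derived (2) from it. Aleksandrov, Efimov and Fridman [6], [7] later carried the averaging analysis over to distributed delays.

In this paper, (a) and (b) are replaced by one condition, defined for every $\sigma\in(1,\mu]$. For $\sigma>(\mu+1)/2$ it reads

$$\sup_{s\ge0}\left|\int_s^{s+T}b_i(u)du\right|=o\left(T^{\frac{\sigma-1}{\mu-1}}\right),\qquad T\to\infty.\tag{3}$$

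This contains both cases of Theorem 1 and fills the range between them. For $\sigma\le(\mu+1)/2$ the condition involves delayed iterated integrals up to the order $N=\lfloor(\mu-1)/(\sigma-1)\rfloor$, and the $Q_i$ must have $N$ derivatives, with the natural bounds, away from the origin. The function $f$ need only be continuous.

We prove that the condition gives (2), uniformly in $t_0$ and with $\hat c_1,\hat c_2$ independent of the $Q_i$ (Theorem 2). It is also necessary for this to hold for all systems, of all dimensions, with the given $b_i$ and $h$ (Theorem 4). Two exact thresholds for stability follow.

- For periodic coefficients the threshold is $\sigma=1+(\mu-1)/k_*$, where $k_*$ is the lowest order of a nonperiodic iterated integral (Theorem 5).
- For the class of coefficients with integrals $O(T^\beta)$ over all intervals of length $T$, $0\le\beta<1$, it is $\sigma=1+(\mu-1)\max\{\beta,1/2\}$ (Theorem 6).

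Above the threshold all systems of the class are asymptotically stable. At or below it, some system of the class is unstable. A sufficient condition that is not uniform in $t_0$ (Theorem 3) also covers a perturbation with random signs.

Several tools are borrowed. Correctors built from moving averages are standard in averaging; see, e.g., [8]. Iterated integrals govern highly oscillatory ordinary differential equations [9]. Summing errors over dyadic scales and indexing integrals by trees come from rough path theory [10]–[12], and delayed iterated integrals of orders two and three appear in [13], [14]. The elimination of the delay follows the idea of Ryabov's special solutions; see [15]. The stability criteria for rough systems in [16] rely on an exponentially stable linearization, which (1) does not have.

Section II fixes the assumptions. Section III constructs the functional, and Section IV derives the estimates. Sharpness is proved in Section V. Examples and conclusions close the paper.

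## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced norms, $E$ for the identity matrix and $D$ for derivatives in the state variables. Initial functions $\varphi$ are continuous on $[-h,0]$, with maximum norm $\|\varphi\|_h$, and initial times are nonnegative. Solutions need not be unique, and our estimates apply to all of them. The letter $C$ denotes constants that do not depend on the time, the solution or the scale index $j$ used below.

From now on $1<\sigma\le\mu$, and

$$a=\sigma-1,\qquad \nu=\frac{\sigma-1}{\mu-1},\qquad N=\lfloor1/\nu\rfloor .$$

Thus $Na\le\mu-1<(N+1)a$.

We call $f$ *admissible* if it is continuous, $f(cz)=c^\mu f(z)$ for $c>0$, and $\dot x=F(x):=f(x,x)$ is asymptotically stable. By Rosier's theorem [17], there is then a $C^1$ function $V$, homogeneous of degree $\gamma\ge2$, such that

$$\alpha_0\|x\|^\gamma\le V(x)\le\alpha_1\|x\|^\gamma,\qquad DV(x)F(x)\le-\mathrm w\|x\|^{p},\qquad p=\gamma+\mu-1,\tag{4}$$

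with $\alpha_0,\alpha_1,\mathrm w>0$.

We call the $Q_i$ *admissible* if they are continuous, and if in a punctured neighbourhood of $0\in\mathbb R^{2n}$ they are of class $C^N$ and satisfy

$$\|D^lQ_i(z)\|\le C\|z\|^{\sigma-l},\qquad 0\le l\le N.\tag{5}$$

For $\sigma>(\mu+1)/2$ we have $N=1$, as in Theorem 1. Perturbations of order larger than $\mu$ satisfy (5) with $\sigma=\mu$, so no case of Theorem 1 is lost.

The $b_i$ are taken to be bounded and continuous on all of $\mathbb R$. The finite set $\mathcal X_k$ of *delayed iterated integrals of order $k$* is defined recursively. It consists of the functions

$$X(s,t)=\int_s^t b_i(u)\prod_{l=1}^qX_l(s,u-h_l)\,du,\qquad s,t\in\mathbb R,\tag{6}$$

where $q\ge0$, $h_l\in\{0,h\}$, $X_l\in\mathcal X_{k_l}$ and $k_1+\dots+k_q=k-1$. In particular, $\mathcal X_1$ consists of the integrals $\int_s^tb_i(u)du$. By induction, every $X\in\mathcal X_k$ is of class $C^1$, and $|X(s,t)|\le C(1+|t-s|)^k$. Put

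$$\Omega(s,T)=\max\left\{|X(s,t)|^{1/k}:\ X\in\mathcal X_k,\ k\le N,\ s\le t\le s+T\right\}.$$

Our main condition is

$$\sup_{s\ge0}\Omega(s,T)=o(T^\nu),\qquad T\to\infty.\tag{7}$$

For $N=1$ it is equivalent to (3) and does not involve the delay.

We shall compute with truncated expansions. Fix a small punctured ball $U=\{0<\|x\|<R_0\}$. A *series* is an expression $A=\sum_{k=1}^N\epsilon^kA_k(x)$ with $A_k\in C^{N+1-k}(U,\mathbb R^n)$. Here $\epsilon$ is a formal variable, and powers above $\epsilon^N$ are discarded. We set $\hat A=\sum_kA_k$ and say that $A$ has *size* $\lambda$ if

$$\|D^lA_k(x)\|\le\lambda^k\|x\|^{1+ka-l},\qquad 0\le l\le N+1-k,\quad x\in U.$$

The Taylor expansion of $A(x+Y(x))$ is denoted by $A\diamond Y$. Explicitly,

$$(A\diamond Y)_k=\sum_{q\ge0}\frac1{q!}\sum_{k_0+\dots+k_q=k}D^qA_{k_0}[Y_{k_1},\dots,Y_{k_q}].\tag{8}$$

**Lemma 1.** *Let $A$ and $Y$ have size $\lambda$. Then $A\diamond Y$ has size $C\lambda$. The equation $Z\diamond Y=A$ has a unique solution $Z$, which has size $C\lambda$. If $0<\|x\|<R_0/2$ and $\eta=\lambda\|x\|^a\le1/(2N)$, then*

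$$\big\|\hat A(x+\hat Y(x))-\widehat{A\diamond Y}(x)\big\|\le C\|x\|\eta^{N+1}.$$

*The constants do not depend on $\lambda$.*

*Proof.* In (8) we have $q\le k-k_0$, so each term is of class $C^{N+1-k}$. The Leibniz rule gives the size. The coefficient $(Z\diamond Y)_k$ equals $Z_k$ plus terms that involve $Z$ only through $Z_1,\dots,Z_{k-1}$. The second claim follows by induction on $k$.

For the last claim, note that $\|\hat Y(x)\|\le N\eta\|x\|\le\|x\|/2$. Expand $A_k(x+\hat Y(x))$ about $x$ to degree $N-k$. The remainder is at most

$$C\lambda^k\|x\|^{1+ka-(N+1-k)}(\eta\|x\|)^{N+1-k}=C\|x\|\eta^{N+1}.$$

The terms of the Taylor polynomial that are absent from $\widehat{A\diamond Y}$ have total index at least $N+1$, and obey the same bound. ∎

## III. Construction of the functional

The functional of [5] removes the perturbation with a single corrector. We remove it in stages, with one corrector for each time scale $T_j=2^j$, $j\ge0$.

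Consider on the whole real line the formal equation

$$\dot y(t)=\epsilon\sum_ib_i(t)Q_i(y(t),y(t-h)),\qquad y(t)=x+\sum_{k=1}^N\epsilon^ky_k(t),\tag{9}$$

where $x\in U$ and $Q_i$ is expanded about $(x,x)$. At a given $x$, the formal identities below involve only derivatives of $Q_i$ at $(x,x)$ of order less than $N$. They can therefore be checked with the $Q_i$ replaced by Taylor polynomials, for which the usual rules of substitution and differentiation apply.

Equation (9) expresses $\dot y_k$ through $y_1,\dots,y_{k-1}$. Hence, despite the delay, a formal solution is determined by its value at one instant. Let $x+P(s,t,x)$ be the solution equal to $x$ at $t=s$. Induction on $k$ gives

$$P_k(s,t,x)=\sum_{X\in\mathcal X_k}X(s,t)\Phi_X(x).\tag{10}$$

Each $\Phi_X$ is a linear combination of derivatives of the $Q_i$ at $(x,x)$, of order $q\le k-1$, applied to $q$ earlier functions $\Phi$ whose orders add up to $k-1$. By (5), $\Phi_X\in C^{N+1-k}$ and $\|D^l\Phi_X(x)\|\le C\|x\|^{1+ka-l}$. So $P(s,t,\cdot)$ has size $C\Omega(s,T)$ for $s\le t\le s+T$. By uniqueness, every formal solution satisfies

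$$y(u)=y(t)+P(t,u,y(t)),\qquad t,u\in\mathbb R.\tag{11}$$

Define time-dependent series by $M^0=0$, $G^0(t,x)=\partial_uP(t,u,x)|_{u=t}$, and

$$M^j=\frac1{T_j}\int_t^{t+T_j}P(t,u,\cdot)\,du,\qquad G^j\diamond M^j=\frac{P(t,t+T_j,\cdot)}{T_j}\qquad(j\ge1),$$

$$S^j\diamond M^j=M^{j+1}-M^j\qquad(j\ge0).$$

By (6) and (10), $G^0$ has size $C$. Lemma 1 then shows that

$$S^j,\quad T_jG^j,\quad T_jG^{j+1}\quad\text{have size }\ C\,(1+\Omega(t,2T_j)).\tag{12}$$

Each coefficient of $S^j$ is a finite sum of products of a $C^1$ function of $t$ and a function of $x$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Put $\chi_j(x)=\chi(T_j\|x\|^{\mu-1})$ and

$$\psi_j(t,x)=x+\chi_j(x)\hat S^j(t,x),\qquad \Psi_0=x,\qquad\Psi_{j+1}=\psi_j(t,\Psi_j).$$

Let $\Psi(t,x)=\lim_j\Psi_j(t,x)$ and $\Psi(t,0)=0$. Wherever we use it, this sequence is eventually constant, as the proof of Lemma 2 shows.

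Finally, choose an integer $\ell$ with $\sigma^\ell>\mu$ and set $H=(N+\ell+1)h$. The functional acts on segments $x_t(\theta)=x(t+\theta)$, $\theta\in[-H,0]$:

$$v(t,x_t)=V\big(\Psi(t,x(t))\big)+\mathrm w_1\int_{-H}^0(H+\theta)\|x(t+\theta)\|^{p}\,d\theta,\qquad \mathrm w_1>0.\tag{13}$$

At amplitude $r$ the unperturbed motion has the time scale $\tau=r^{1-\mu}$. The total averaging error is measured by

$$\omega(t,r)=\sum_{j:\ T_j\le2^\mu\tau}\left(\eta_j+\frac{\tau}{T_j}\eta_j^{N+1}\right),\qquad\eta_j=(1+\Omega(t,2T_j))\,\tau^{-\nu}.\tag{14}$$

Note that $\tau^{-\nu}=r^a$ and $r=\tau r^\mu$.

**Lemma 2.** *If $r=\|x\|>0$ and $\omega=\omega(t,r)$ are smaller than a suitable constant, then $\Psi$ is defined and of class $C^1$ near $(t,x)$, and*

$$\|\Psi-x\|\le C\omega r,\qquad\|D\Psi-E\|\le C\omega,\qquad\|\partial_t\Psi+D\Psi\,\hat G^0\|\le C\omega r^\mu.$$

*Proof.* We first prove the formal identity

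$$\partial_tS^j+G^j+DS^j\,G^j=G^{j+1}\diamond S^j.\tag{15}$$

Let $y$ be a formal solution. Put $y^0=y$, and $y^j(t)=T_j^{-1}\int_t^{t+T_j}y(u)du$ for $j\ge1$. By (11) and the definitions,

$$y^j=y+M^j(t,y),\qquad\dot y^j=G^j(t,y^j),\qquad y^{j+1}=y^j+S^j(t,y^j).$$

Differentiating the last equality shows that the difference $Z$ of the two sides of (15) vanishes at $y^j(t)$. For a given $t$, choose the solution with $y(t)=x$. Then $Z\diamond M^j=0$, and $Z=0$ by Lemma 1.

Let $J$ be the first index with $T_J>2^\mu\tau$. Suppose that $j<J$ and $r/2\le\|\Psi_j\|\le2r$. From (12) and $\|D\chi_j(x)\|\le C/\|x\|$ we get

$$\|\Psi_{j+1}-\Psi_j\|\le C\eta_jr,\qquad\|D\psi_j(t,\Psi_j)-E\|\le C\eta_j.\tag{16}$$

Since $\sum_{j<J}\eta_j\le\omega$ is small, induction gives $r/2\le\|\Psi_j\|\le2r$ for all $j\le J$. In particular $T_J\|\Psi_J\|^{\mu-1}>2$. So all cutoffs with $j\ge J$ vanish, and $\Psi=\Psi_J$ near $(t,x)$. The first two bounds now follow from (16) and the chain rule.

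For the third bound, put $g_j=\chi_j\hat G^j$ and consider the defect

$$e_j=\partial_t\psi_j+D\psi_j\,g_j-g_{j+1}(t,\psi_j),$$

evaluated at $(t,\Psi_j)$, $j<J$. If $T_j<2^{-\mu-1}\tau$, all cutoffs in this expression equal $1$ near the points involved. Subtracting (15), taken at $\epsilon=1$ after truncation, leaves

$$e_j=\sum_{k+l>N}DS^j_k\,G^j_l+\widehat{G^{j+1}\diamond S^j}-\hat G^{j+1}(t,\Psi_j+\hat S^j).$$

By (12) and Lemma 1,

$$\|e_j\|\le Cr\eta_j^{N+1}/T_j=Cr^\mu(\tau/T_j)\eta_j^{N+1}.$$

If $T_j\ge2^{-\mu-1}\tau$, no cancellation is needed. By (12), (15) and (16), each of the three terms of $e_j$ is at most $Cr\eta_j/T_j\le Cr^\mu\eta_j$. Altogether, $\sum_{j<J}\|e_j\|\le C\omega r^\mu$.

The accumulated defect $\mathcal E_j=\partial_t\Psi_j+D\Psi_j\,g_0(t,x)-g_j(t,\Psi_j)$ satisfies

$$\mathcal E_0=0,\qquad\mathcal E_{j+1}=D\psi_j(t,\Psi_j)\,\mathcal E_j+e_j.$$

By (16), $\|\mathcal E_J\|\le e^{C\omega}\sum_{j<J}\|e_j\|\le C\omega r^\mu$. This is the third bound, because $g_J(t,\Psi_J)=0$ and $g_0=\hat G^0$ for small $r$. ∎

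The next lemma eliminates the delay. For a solution of (1) and an instant $t\ge t_0+H$, write

$$r=\|x(t)\|,\qquad\mathcal I=\int_{t-H}^t\|x(u)\|^pdu,\qquad\bar r=(r^p+\mathcal I)^{1/p},$$

and let $\|x_t\|_H$ be the maximum of $\|x\|$ on $[t-H,t]$.

**Lemma 3.** *If $t\ge t_0+H$, $x(t)\ne0$ and $\|x_t\|_H\le\delta$, then*

$$\dot x(t)=F(x(t))+\hat G^0(t,x(t))+o(\bar r^{\mu})\quad\text{as }\delta\to0,$$

*uniformly in $t$ and in the solution.*

*Proof.* Let $r_k$ be the maximum of $\|x\|$ on $[t-kh,t]$. Since $\sigma\le\mu$, equation (1) gives, for $k\le N+\ell$,

$$\max_{t-kh\le u\le t}\|x(u)-x(t)\|\le C\int_{t-(k+1)h}^t\|x(u)\|^\sigma du\le Cr_{k+1}^\sigma.\tag{17}$$

The first inequality and Hölder's inequality imply $r_{N+\ell}\le C\bar r$.

*Case 1: $r_{N+1}>2r$.* For $N+1\le k<N+\ell$, (17) gives $r_k\le r_k/2+Cr_{k+1}^\sigma$, so $r_k\le Cr_{k+1}^\sigma$. Each of $\dot x(t)$, $F(x(t))$ and $\hat G^0(t,x(t))$ is then bounded by

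$$Cr_{N+1}^\sigma\le Cr_{N+\ell}^{\sigma^\ell}\le C\bar r^{\sigma^\ell}=o(\bar r^\mu).$$

*Case 2: $r_{N+1}\le2r$.* We claim that for $k=0,\dots,N-1$,

$$x(u)=x(t)+\sum_{l=1}^kP_l(t,u,x(t))+O(r^{1+(k+1)a}),\qquad u\in[t-(N-k)h,t].\tag{18}$$

For $k=0$ this is (17). Assume (18) for some $k\le N-1$. Substitute it into $Q_i$ and expand about $(x(t),x(t))$ to degree $k$. By (5), (9) and (10), for $u\in[t-(N-k-1)h,t]$,

$$\sum_ib_i(u)Q_i(x(u),x(u-h))=\sum_{l=1}^{k+1}\partial_uP_l(t,u,x(t))+O(r^{1+(k+2)a}).\tag{19}$$

If $k\le N-2$, the term $f=O(r^\mu)$ is absorbed in this error, since $\mu\ge1+Na$. Integrating (1) from $t$ to $u$ gives (18) for $k+1$.

Now use (19) with $k=N-1$ and $u=t$. Its right-hand side is $\hat G^0(t,x(t))+o(r^\mu)$, because $1+(N+1)a>\mu$. Finally, $x(t-h)-x(t)=O(r^\sigma)$. Continuity and homogeneity of $f$ therefore give $f(x(t),x(t-h))=F(x(t))+o(r^\mu)$. ∎

**Lemma 4.** *Suppose that, for some $K\in(0,\infty]$,*

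$$\sup\{\omega(t,r):\ 0\le t<Kr^{1-\mu}\}\to0\quad\text{as }r\to0.\tag{20}$$

*Let $0<\tilde\alpha_0<\alpha_0$, $\tilde\alpha_1>\alpha_1$ and $0<\rho<\mathrm w\tilde\alpha_1^{-p/\gamma}$. Then there are $\mathrm w_1,\delta>0$ such that, along the solutions of (1),*

$$\tilde\alpha_0r^\gamma\le v\le\tilde\alpha_1r^\gamma+H\mathrm w_1\mathcal I,\qquad\frac{dv}{dt}\le-\rho\,v^{p/\gamma},\tag{21}$$

*whenever $t\ge t_0+H$, $\|x_t\|_H\le\delta$ and $tr^{\mu-1}<K$.*

*Proof.* All $o$-terms refer to $\delta\to0$. By (20) and Lemma 2, $\Psi(t,x(t))=x(t)+o(r)$. Together with (4), this gives the bounds on $v$. If $x(t)\neq0$, Lemmas 2 and 3 give

$$\frac d{dt}\Psi(t,x(t))=(\partial_t\Psi+D\Psi\,\hat G^0)+D\Psi\,(\dot x-\hat G^0)=F(x(t))+o(\bar r^\mu).$$

Since $DV$ is continuous and homogeneous, $DV(\Psi)=DV(x(t))+o(r^{\gamma-1})$. Hence

$$\frac d{dt}V(\Psi)\le-\mathrm wr^p+o(r^p+\mathcal I).$$

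If $x(t)=0$, this derivative exists and is zero, because $V(\Psi)=O(\|x\|^\gamma)$ nearby and $\gamma\ge2$.

The second term of (13) has derivative $H\mathrm w_1r^p-\mathrm w_1\mathcal I$. Choose $\mathrm w'$ and $\mathrm w_1>0$ with $\rho\tilde\alpha_1^{p/\gamma}<\mathrm w'<\mathrm w-H\mathrm w_1$. For small $\delta$,

$$\frac{dv}{dt}\le-\mathrm w'r^p-\tfrac12\mathrm w_1\mathcal I.$$

The upper bound on $v$ and the strict inequality $\rho\tilde\alpha_1^{p/\gamma}<\mathrm w'$ give $\rho v^{p/\gamma}\le\mathrm w'r^p+C\mathcal I^{p/\gamma}$. Since $p>\gamma$, the last term is at most $\mathrm w_1\mathcal I/2$ for small $\delta$. ∎

## IV. Estimates

In this section $f$ and the $Q_i$ are admissible, and $\hat c_1,\hat c_2$ are any numbers with

$$\hat c_1>\left(\frac{\alpha_1}{\alpha_0}\right)^{1/\gamma},\qquad0<\hat c_2<\frac{(\mu-1)\mathrm w}{\gamma\alpha_1}.\tag{22}$$

These bounds do not involve the perturbation.

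### A. Estimates uniform in the initial time

**Theorem 2.** *Let (7) hold. Then there is $\Delta>0$ such that every solution of (1) with $t_0\ge0$ and $\|\varphi\|_h<\Delta$ exists for all $t\ge t_0$ and satisfies (2). In particular, the trivial solution is uniformly asymptotically stable, and its attraction region contains the ball $\|\varphi\|_h<\Delta$.*

*Proof.* By (7), $\eta_j\le\kappa_j(T_j/\tau)^\nu$ for all $t\ge0$, where $\kappa_j\to0$. Therefore

$$\omega(t,r)\le\sum_{T_j\le2^\mu\tau}\left[\kappa_j(T_j/\tau)^\nu+\kappa_j^{N+1}(T_j/\tau)^{(N+1)\nu-1}\right].$$

Both exponents are positive. So the geometric weights have bounded sums, and each fixed weight tends to zero as $\tau\to\infty$. Since $\kappa_j\to0$, condition (20) holds with $K=\infty$.

By (22), the constants in Lemma 4 can be chosen so that

$$(\tilde\alpha_1/\tilde\alpha_0)^{1/\gamma}<\hat c_1,\qquad\rho\,\frac{\mu-1}\gamma\,\tilde\alpha_1^{(\mu-1)/\gamma}>\hat c_2.\tag{23}$$

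Put $\phi=\|\varphi\|_h$ and $t_1=t_0+H$. If $\phi=0$, then $x\equiv0$ by Gronwall's inequality. Otherwise, $\|\dot x\|\le C\phi^\sigma$ as long as $\|x\|\le2\phi$. Thus $\|x(t)\|\le(1+o(1))\phi$ on $[t_0-h,t_1]$ as $\phi\to0$. As $\hat c_1>1$, this proves (2) on $[t_0,t_1]$ for small $\phi$. It also gives $v(t_1,x_{t_1})\le u_0$, with $u_0=(\tilde\alpha_1+o(1))\phi^\gamma$.

As long as Lemma 4 applies, integration of (21) yields

$$\tilde\alpha_0\|x(t)\|^\gamma\le v(t,x_t)\le u_0\left[1+\rho\,\frac{\mu-1}\gamma\,u_0^{\frac{\mu-1}\gamma}(t-t_1)\right]^{-\frac\gamma{\mu-1}}.$$

Replacing $t_1$ by $t_0$ changes the bracket by a factor $1+O(\phi^{\mu-1})$. By (23), estimate (2) follows when $\phi<\Delta$, with $\Delta$ small and independent of $t_0$. Take also $\hat c_1\Delta<\delta$. Then the solution never reaches the sphere of radius $\delta$, so it exists and satisfies (2) for all $t\ge t_0$. ∎

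### B. Estimates depending on the initial time

A solution obeying (2) has a time scale at least proportional to $t-t_0$. The integrals may therefore be allowed to grow with the position of the interval.

**Theorem 3.** *Suppose that $\Omega(s,T)\le CT^\beta(s+T)^{\beta'}$ for all $s\ge0$ and $T\ge1$, where $\beta\ge1/(N+1)$, $\beta'\ge0$ and $\beta+\beta'<\nu$. Then there is $\Delta>0$ such that (2) holds whenever $\|\varphi\|_h<\Delta$ and $t_0\|\varphi\|_h^{\mu-1}\le1$. In particular, the trivial solution is asymptotically stable.*

*Proof.* Fix a finite $K>\hat c_1^{\mu-1}(1+1/\hat c_2)$. For $t<K\tau$ and $T_j\le2^\mu\tau$ we have $\eta_j\le C(T_j/\tau)^\beta\tau^{\beta+\beta'-\nu}$. Since $(N+1)\beta\ge1$, it follows that $\omega\le C\tau^{\beta+\beta'-\nu}\log\tau$ for large $\tau$. So (20) holds.

Repeat the proof of Theorem 2. As long as (2) is valid,

$$t\|x(t)\|^{\mu-1}\le\hat c_1^{\mu-1}\left(t_0\|\varphi\|_h^{\mu-1}+1/\hat c_2\right)\le\hat c_1^{\mu-1}(1+1/\hat c_2)<K.$$

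Hence the solution never leaves the region where Lemma 4 applies. ∎

**Remark 1.** If $\int_0^tb_i(u)du=O(t^\alpha)$ with $0\le\alpha<1$, then for $N=1$ we have $\Omega(s,T)\le CT^{1/2}(s+T)^{\alpha/2}$. Theorem 3 then requires $2\sigma>\mu+1+\alpha(\mu-1)$. To our knowledge, conditions of this kind originate in Aleksandrov's work on delay free systems, and we claim no novelty for this special case.

## V. Sharpness of the conditions

We first construct a system (1) whose solutions reproduce a prescribed integral $X\in\mathcal X_k$, where $k\le N$.

List the $k$ integrals from which $X$ is built in (6), with repetitions, as $X_1=X,X_2,\dots,X_k$. Their orders are $d_1=k$ and $d_j<k$ for $j\ge2$. For every $s$, the vector $\xi(t)=(X_j(s,t))_{j}$ solves

$$\dot\xi(t)=\sum_ib_i(t)\Pi_i(\xi(t),\xi(t-h)).$$

The $j$th component of $\Pi_i$ is either zero or a monomial of weight $d_j-1$, where variables with index $l$ have weight $d_l$. No variable with index $1$ occurs in $\Pi_i$.

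Let $n=k$ and $L\ne0$. Subscripts on $x$ and $y$ now denote coordinates. For $x_1,y_1>0$, define

$$\Xi(x)=\left(-x_1^{-ka}/L,\ x_2x_1^{-1-ad_2},\ \dots,\ x_kx_1^{-1-ad_k}\right),\qquad Q_i(x,y)=D\Xi(x)^{-1}\Pi_i(\Xi(x),\Xi(y)).$$

The matrix $D\Xi$ is triangular and invertible. Since $\Xi_j(cx)=c^{-ad_j}\Xi_j(x)$, the $Q_i$ are homogeneous of degree $1+a=\sigma$. With $\mathbf e=(1,0,\dots,0)^T$, consider the cone

$$\mathcal K=\{(x,y):\ \|x-x_1\mathbf e\|+\|y-x_1\mathbf e\|<x_1/2\}.$$

Multiply the $Q_i$ by a cutoff that is smooth off the origin, homogeneous of degree zero and equal to $1$ on $\mathcal K$, and whose support on the unit sphere lies in $\{x_1,y_1>0\}$. The resulting functions are admissible. So is

$$f(x,y)=-\|x\|^{\mu-1}\operatorname{diag}(1,\,1+ad_2,\dots,1+ad_k)\,x,\tag{24}$$

which does not depend on $L$ and satisfies $D\Xi_j\,f=0$ for $j\ge2$.

Put $z=x_1^{-ka}$. Start at $t_0=s$ from the initial function given by $z(u)=z_0$ and $\Xi_j(x(u))=X_j(s,u)$ for $j\ge2$, $u\in[s-h,s]$. While $(x(t),x(t-h))\in\mathcal K$, induction on $d_j$ shows that $\Xi_j(x(t))=X_j(s,t)$ for $j\ge2$. Consequently,

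$$\frac{x_j}{x_1}=X_j(s,t)z^{-d_j/k}\quad(j\ge2),\qquad0\le\dot z+L\,\partial_tX(s,t)=ka\|x\|^{\mu-1}z\le c_0z^{1-\frac1{k\nu}},\tag{25}$$

where $c_0=2^{\mu-1}ka$. The last exponent is nonpositive, since $k\le N$.

Let $1\le z_*<z_0$. By (25), the solution stays in $\mathcal K$ as long as $z\ge z_*$, provided that the numbers

$$z_*^{-d_j/k}\sup_t|X_j(s,t)|\quad(j\ge2),\qquad z_*^{-1}\left(c_0+|L|\sup_t|\partial_tX(s,t)|\right)\tag{26}$$

are small enough. The suprema are over the time interval considered, including $[s-h,s]$. Indeed, the first numbers bound $|x_j|/x_1$, and the last one, multiplied by $h$, bounds $|z(t-h)/z(t)-1|$.

**Theorem 4.** *Suppose that (7) fails. Then there is an admissible $f$, in a dimension $n\le N$, with the following property. For every $\hat c_1\ge1$ there are admissible $Q_i$ such that $\|x(t)\|\le\hat c_1\|\varphi\|_h$ is violated by solutions with arbitrarily small $\|\varphi\|_h$ and suitable $t_0\ge0$.*

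*Consequently, (7) is necessary and sufficient for (2) to hold near the origin, uniformly in $t_0$, for all admissible systems in all dimensions, with $\hat c_1,\hat c_2$ independent of the $Q_i$.*

*Proof.* Let $k\le N$ be the lowest order at which (7) fails, and let $X\in\mathcal X_k$ be responsible for the failure. By continuity of $X$, there are $\kappa\ne0$ and a sequence of triples $(T,s,t_*)$ with $T\to\infty$, $s\ge0$, $t_*\in[s,s+T]$ and

$$X(s,t_*)=\kappa T^{k\nu}.$$

By the minimality of $k$, on $[s-h,s+T]$ we have $X_j=o(T^{d_j\nu})$ for $j\ge2$, and $\partial_tX=O(T^{(k-1)\nu})$.

Use the construction above, with $f$ from (24). Put $\vartheta=(2\hat c_1)^{-ka}$, and fix $L$ with $L\kappa>0$ so large that $c_0(\vartheta L\kappa)^{-1/(k\nu)}<1$. Take $z_0=L\kappa T^{k\nu}$ and $z_*=\vartheta z_0$. The numbers (26) tend to zero as $T\to\infty$. If, for large $T$, we had $z>z_*$ on all of $[s,t_*]$, then (25) would give

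$$z(t_*)\le z_0-LX(s,t_*)+c_0Tz_*^{1-\frac1{k\nu}}=c_0(\vartheta L\kappa)^{-\frac1{k\nu}}z_*<z_*,$$

a contradiction. So $z$ reaches $z_*$, and at that instant $x_1=2\hat c_1x_1(s)$. On the other hand, $\|\varphi\|_h=(1+o(1))x_1(s)\to0$. This proves the first statement. The second follows from it and Theorem 2. ∎

In the next two results the alternative to (2) is Lyapunov instability.

**Theorem 5.** *Let the $b_i$ have a common period. Let $k_*$ be the lowest order of an integral $X$ such that, for some $s\ge0$, the function $X(s,\cdot)$ does not have this period. Set $k_*=\infty$ if there is none.*

*If $\sigma>1+(\mu-1)/k_*$, the conclusion of Theorem 2 holds for all admissible $f,Q_i$. If $1<\sigma\le1+(\mu-1)/k_*$, there are admissible $f,Q_i$ in dimension $k_*$ for which the trivial solution is unstable.*

*Proof.* In the first case $N<k_*$. All integrals of order at most $N$ are then periodic in $t$. The bound $|X(s,t)|\le C(1+|t-s|)^k$, used over one period, shows that $\Omega$ is bounded. So (7) holds.

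In the second case $k=k_*\le N$. Take $X$ and $s$ as in the definition of $k_*$. The functions $X_j$, $j\ge2$, and $\partial_tX$ are periodic, so $X(s,t)=\kappa(t-s)+O(1)$ with $\kappa\ne0$. Choose $L=(c_0+1)/\kappa$, and fix $z_*$ so large that the numbers (26) are small on $[s-h,\infty)$. By (25),

$$z(t)\le z_0-(t-s)+O(1)$$

as long as $z\ge z_*$. Thus $z$ reaches $z_*$ however large $z_0$ is. Solutions with arbitrarily small initial functions therefore reach the fixed level $x_1=z_*^{-1/(ka)}$. ∎

**Theorem 6.** *Let $0\le\beta<1$ and $\sigma_*=1+(\mu-1)\max\{\beta,1/2\}$. Consider the coefficients that satisfy*

$$\left|\int_s^{s+T}b_i(u)du\right|\le C(1+T)^\beta,\qquad s,T\ge0.\tag{27}$$

*If $\sigma>\sigma_*$, the conclusion of Theorem 2 holds for all such coefficients, all admissible $f,Q_i$ and every $h$. If $1<\sigma\le\sigma_*$, then for every $h$ some admissible system satisfying (27) has an unstable trivial solution.*

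*Proof.* If $\sigma>\sigma_*$, then $N=1$ and $\nu>\beta$, so (7) holds.

If $\nu\le1/2$, take $b(t)=\cos(\pi t/2h)$, whose integral is periodic. The function $b(u)\int_s^{u-h}b$ has mean $-h/\pi$. Hence $k_*=2$, and Theorem 5 applies.

It remains to treat $1/2<\nu\le\beta$. Let $d(t)$ be the distance from $t$ to the set $\{2^j:j\ge0\}$, and put $b=(1+d)^{\nu-1}$. The points $2^j$ cut $[s,s+T]$ into at most two end pieces and some whole gaps, whose lengths are distinct powers of $2$ not exceeding $T$. A piece of length $l$ contributes at most $2l^\nu/\nu$ to the integral of $b$. Hence $\int_s^{s+T}b(u)du\le CT^\nu$, and (27) holds.

Consider the scalar equation

$$\dot x=-|x|^{\mu-1}x+5(\mu-1)^{\nu-1}b(t)|x|^\sigma .$$

For a positive solution, $\zeta=x^{1-\mu}/(\mu-1)$ satisfies $\dot\zeta=1-5b(t)\zeta^{1-\nu}$. In particular, $\zeta(t)\le\zeta(0)+t$. On $[\frac34 2^j,2^j]$ the function $\bar\zeta=4(1+2^j-t)$ is a supersolution, because

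$$1-5b\,\bar\zeta^{1-\nu}=1-5\cdot4^{1-\nu}<-4.$$

For large $j$ we have $\zeta<\bar\zeta$ at the left endpoint, and so $\zeta(2^j)\le4$. Thus every positive solution satisfies $x(2^j)\ge(4(\mu-1))^{-1/(\mu-1)}$ for all large $j$. ∎

## VI. Examples

Let $\mu=5$, as in the example of [5], and let $f$ and the $Q_i$ be any admissible functions. Table I compares the orders $\sigma$ for which (2) is guaranteed. "Exact" means that some admissible system is unstable at the threshold.

**Table I. Orders of the perturbation for which (2) holds**

| | Coefficients | Delay | Theorem 1 | This paper |
|---|---|---|---|---|
| 1 | $\sum_{j\ge0}2^{-j/2}\sin(2^{-j}t)$ | any | $\sigma\ge5$ | $\sigma>3$ |
| 2 | $\cos t$ | $h\notin\pi\mathbb N$ | $\sigma>3$ | $\sigma>3$, exact |
| 3 | $\cos t$ | $h\in\pi\mathbb N$ | $\sigma>3$ | $\sigma>1$ |
| 4 | $\cos t,\ \cos2t$ | $h=2\pi$ | $\sigma>3$ | $\sigma>7/3$, exact |
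| 5 | random signs | any | not applicable | $\sigma>3$, almost surely, by Theorem 3 |

In row 1 the coefficient is almost periodic. Its integral over $[0,2^j\pi]$ is at least $2^{j/2+1}$, so case (a) does not apply. Its integral over any interval of length $T$ is at most $\sum_j2^{-j/2}\min\{T,2^{j+1}\}\le C\sqrt T$ in absolute value. Theorem 6 applies with $\beta=1/2$.

In row 2 the function $\cos u\,(\sin(u-h)-\sin s)$ has mean $-\frac12\sin h\ne0$, so $k_*=2$. In row 3 we have $\sin(u-h)=\pm\sin u$. By induction every $X(s,t)$ is a polynomial in $\sin t$, so $k_*=\infty$.

In row 4 the integrands of order two are multiples of $\cos(iu)(\sin ju-\sin js)$, $i,j\in\{1,2\}$, and have zero mean. The integrand $\cos2u\,(\sin u-\sin s)^2$ of order three has mean $-1/4$. Hence $k_*=3$.

In row 5, $b(t)=\varsigma_j\sin^2\pi t$ on $[j,j+1]$, where the $\varsigma_j=\pm1$ are independent fair signs. Almost surely there are arbitrarily long runs of equal signs, so both (a) and (b) fail. By Hoeffding's inequality,

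$$\mathbb P\left(\Big|\sum_{j=i}^{i+l-1}\varsigma_j\Big|>\sqrt{8l\log(2+i+l)}\right)\le2(2+i+l)^{-4}.$$

The right-hand side is summable over $i\ge0$, $l\ge1$. Let $3<\sigma\le5$, so that $N=1$. By the Borel–Cantelli lemma, almost surely $\Omega(s,T)\le CT^{1/2}(s+T)^{\beta'}$ for each $\beta'>0$, with a random constant $C$. Theorem 3 applies.

## VII. Concluding remarks

Averaging on all dyadic scales gives a Lyapunov–Krasovskii functional under condition (7), for any order $\sigma\in(1,\mu]$. This condition describes exactly the coefficients for which all admissible systems retain the uniform estimate (2) with constants independent of the $Q_i$. It does not involve the delay when $\sigma>(\mu+1)/2$, and the examples show that it can depend on the delay otherwise.

The necessity results concern classes of systems, so a particular system may be stable although (7) fails. Also, unlike [5], we prove the existence of the radius $\Delta$ without giving a closed formula for it.
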